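# Pseudo Belief Propagation Can Fail Where Spectral Methods Succeed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pseudo belief propagation is a message passing algorithm for the Bisection problem. It starts from one labeled vertex and, unlike Pearl's rule, lets messages return to their senders. Yamamoto and Watanabe proved that a variant with an initial linear phase finds a planted solution down to logarithmic degree, and they expected the original to behave similarly. We determine how far their guarantee extends. Let the edge probabilities satisfy $p=o(1)$, with $p/r$ a sufficiently large constant. Let $D$ be the expected degree, and put
$$D^*=\exp\sqrt{\ln\tfrac{p+r}{p-r}\cdot\ln n}.$$
With the exact message functions of belief propagation, the algorithm succeeds with high probability whenever $D/D^*\to\infty$. This is best possible. On an interval of degrees of order $D^*$, and on further intervals down to polylogarithmic degree, it gives all vertices the same label with high probability. With the rescaled parameters printed in their paper, it fails in this way whenever $c\ln n\le D\le n^{o(1)}$, for a large constant $c$.

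## 1 Introduction

This paper asks when the success of a spectral method explains the success of a nonlinear message passing algorithm. We study `pseudo-bp`, which Onsjö and Watanabe [8] derived from Pearl's belief propagation [9]. Pearl's rule computes the message from $v$ to $w$ without using the message from $w$ to $v$. In `pseudo-bp` this exclusion is dropped, so each vertex keeps a single number.

The guarantee in [8] requires $p-r=\Omega(n^{-1/2}\log n)$. Yamamoto and Watanabe [11] observed that the linear part of `pseudo-bp` is a power method. They proved exact recovery for degrees $\Omega(\log n)$ and large $p/r$ after two changes: they merged the two thresholds of the algorithm, and they switched thresholding off in the first rounds. They expected these changes to have little effect, given a suitable initial value. Their experiments also showed no essential effect from dropping the exclusion.

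Later analyses of related algorithms also begin with a linear phase. Coja-Oghlan, Mossel, and Vilenchik [3] treat belief propagation for 3-coloring from a perturbation of size $\exp(-\log^3 n)$; their Remark 8 lists the differences from `pseudo-bp`. Abbe, Fan, Wang, and Zhong [1] reach the exact recovery threshold by rounding an eigenvector. Wang, Zhou, and So [10] reach it with a linear stage followed by a nonlinear one. On the negative side, backtracking harms spectral methods at bounded degree [5], and naive mean field iterations can reach uninformative or misleading fixed points [4, 7]. We know of no earlier result, positive or negative, for unmodified `pseudo-bp` at degree $n^{o(1)}$.

We show that `pseudo-bp` can fail even when the graph is nearly regular, the signal-to-noise ratio tends to infinity, the parameters are known, and its own linearization succeeds. For the exact message functions, we locate the largest failing degree up to a constant factor.

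The cause is an *echo*. Put $\rho=(p-r)/(p+r)$. The labeled vertex emits a wave whose height at distance $k$ is about $\rho^k$. Each vertex hears this wave again from its $D$ children, so a second wave follows two rounds later. It stays saturated until $D\rho^k\approx1$. For small beliefs, the messages along edges and non-edges cancel on average. For saturated beliefs they do not, and the echo pushes every vertex towards $+1$. The waves cover the graph at $k\approx\ln n/\ln D$, and the two values of $k$ agree at $D\approx D^*$.

The difficulty is to follow a nonlinear iteration for an unbounded number of rounds, past the time when the first wave has wrapped around the graph. We use the fact that echoes grow faster than the bulk of the spectrum can amplify errors.

**Problem and Average-Case Scenario**

We use the planted solution model of [11]. Let $N=2n$ and $V=\{1,\dots,N\}$. The planted solution $\sigma\in\{\pm1\}^V$ has $n$ entries of each sign, and $\sigma_1=+1$. Pairs, including loops, are edges independently, with probability $p$ if their labels agree and $r$ otherwise. Put
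$$h=\frac{p+r}2,\qquad D=hN,\qquad \rho=\frac{p-r}{p+r},\qquad \ell=\ln\frac1\rho,\qquad D^*=e^{\sqrt{\ell\ln n}}.$$
**Throughout, $p\to0$ and $p/r\ge c$ is fixed**, where $c$ is a sufficiently large absolute constant. We write **whp** for "with probability tending to one".

## 2 Algorithms and Our Results

Initially $b(1)=+\infty$ and all other beliefs are $0$. Each round performs the parallel update
$$b(v)\leftarrow\sum_{w\in N_v}f_+(b(w))-\sum_{w\notin N_v}f_-(b(w)),\tag{1}$$
where $N_v$ is the neighborhood of $v$. The *output* of a round gives label $+1$ to vertex 1 and the sign of $b(v)$ to every other $v$.

Three choices of $f_\pm$ occur in [11], and Figure 1 lists them. There $[x]_\theta$ is $x$ clipped to $[-\theta,\theta]$, and $\rho_+=\rho$, $\rho_-=\rho h/(1-h)$.

| Rule | Message functions | Vertex 1 |
|---|---|---|
| *sigmoid* | $f_\pm(x)=\operatorname{artanh}(\rho_\pm\tanh x)$ | held at $+\infty$ |
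| *linear* | $f_\pm(x)=[\rho_\pm x]_{\operatorname{artanh}\rho_\pm}$ | held at $+\infty$ |
| *printed* | $f_+(x)=(1-h)[x]_1,\quad f_-(x)=h[x]_q$ | updated by (1) |

Figure 1: The three rules, with $q=(1-h)\operatorname{artanh}(\rho_-)/(h\operatorname{artanh}\rho)$.

The sigmoid rule uses the exact functions of belief propagation. The linear rule uses their thresholded approximations, as derived in the appendix of [11]. The printed rule is the rescaled version in Figure 1 of [11]. Our Appendix gives the translation.

Let $T=10\ln n/\ln D$. An execution *succeeds* if every round $t\ge T$ outputs $\sigma$. It *collapses* if no round outputs $\sigma$ and every round $t\ge T$ outputs $(+1,\dots,+1)$. Thus no stopping rule can rescue a collapse.

**Theorem 2.1.** *Let $j=j(n)$ be an integer with $1\le j\le \ell\ln n/(4\ln\ln n)^2$. There is an integer $R\sim\sqrt{j\ln n/\ell}$ such that the sigmoid and linear rules collapse **whp** for every*
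$$D\in I_j=\left[N^{1/(R+0.9)},\,N^{1/(R+0.5)}\right].$$
*On $I_j$ we have $\ln D\sim j^{-1/2}\ln D^*$, and on $I_1$ we have $D=\Theta(D^*)$.*

**Theorem 2.2.** *If $D/D^*\to\infty$, the sigmoid rule succeeds **whp**. If also $D=n^{o(1)}$, so does the linear rule.*

**Theorem 2.3.** *If $c\ln n\le D\le n^{o(1)}$, the printed rule collapses **whp**. Moreover, **whp** every round mislabels between 40% and 60% of the vertices.*

**Remark 2.1.** *The ratio of the endpoints of $I_1$ tends to $\rho^{-0.4}>1$. For every constant $K\ge4$, some $I_j$ lies at $D=(\ln n)^{K+o(1)}$. On all the intervals $I_j$, the modified algorithm of [11] finds $\sigma$, by Theorem 2.1 of that paper.*

## 3 The analysis of the algorithm

We first fix notation. The letter $C$ denotes absolute constants. The symbols $O$ and $o$ may depend on $\rho$, but are uniform in all indices. We normalize $\langle x,y\rangle=N^{-1}\sum_vx_vy_v$, $\|x\|^2=\langle x,x\rangle$, and $\|x\|_1=\langle\mathbf 1,|x|\rangle$. Error terms in vector identities refer to $\|\cdot\|$. "Almost all" means all but $o(N)$.

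Let $\Gamma_k$ and $B_k$ be the sphere and the ball of radius $k$ around vertex 1, and put $u_k=D^k/N$. Let $A$ be the adjacency matrix and $J$ the all-one matrix. Put
$$W=A-\mathrm E A,\qquad U=A-hJ=W+\rho D\,\sigma\sigma^{\mathrm t}/N.$$
Let $\lambda$ be the top eigenvalue of $U$ and $\phi$ its eigenvector, with $\|\phi\|=1$ and $\langle\phi,\sigma\rangle\ge0$. Put $U_0=U-\lambda\phi\phi^{\mathrm t}/N$. The standard bounds on these objects are collected in Lemma 3.4 (Section 3.5), and we assume that they hold.

Put $F=f_++f_-$ and $\psi=F-f_-/h$. For the beliefs $b_t$ after round $t$, define
$$x_t=F(b_t),\qquad m_t=\langle\phi,x_t\rangle,\qquad g_t=\langle\mathbf 1,\psi(b_t)\rangle.$$
When vertex 1 is held, we set $b_0=0$ and let $b_t(1)$ be the finite value computed by (1), while $x_t$ and $g_t$ use $+\infty$ in its place. Then (1) becomes
$$b_{t+1}=Ux_t+Dg_t\mathbf 1=U_0x_t+\lambda m_t\phi+Dg_t\mathbf 1.\tag{2}$$
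We call $m_t$ the *signal* and $g_t$ the *drift*.

For the sigmoid and linear rules, put
$$f=f_+,\quad \gamma=\frac{\rho}{1-h},\quad \chi(x)=F(x)-\gamma x,\quad \nu(x)=\min(|x|^3,|x|),$$
$$M=\operatorname{artanh}\rho=f(\infty),\qquad L=\frac1{4(1-\rho)\cosh^2 15},\qquad\Lambda=\rho^2D.$$
Taking $c$ large makes $M$ and $L$ large and $M/\sqrt L$ small. For large $n$, the functions $f$ and $F$ are odd, nondecreasing, 1-Lipschitz, and concave on $[0,\infty)$. The Appendix also verifies, for $x\ge0$, that
$$f\le F\le \frac f{1-h},\qquad f(x)\le\rho x,\qquad\tanh f(x)\ge\rho\tanh x,\qquad\psi\ge f-1,\tag{3}$$
$$|\chi'(x)|,\ |\psi'(x)|\le\min(x^2,1),\qquad f(x)\ge\Big(1-\frac1{4L}\Big)x\ \text{ if }x\le15.\tag{4}$$
In particular $|\chi|,|\psi|\le\nu$.

On a $D$-ary tree, the $i$th echo reaches depth $k$ in round $k+2i$. Its height $a_i(k)$ is defined by $a_{-1}\equiv0$, $a_i(0)=M$ for $i\ge0$, and
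$$a_i(k)=f(c_i(k)),\qquad c_i(k)=a_i(k-1)+Da_{i-1}(k+1)\qquad(k\ge1).$$

The theorems rest on two lemmas. The first describes the state just before it spreads over the whole graph.

**Lemma 3.1.** *Consider the sigmoid or linear rule. For integers $R\ge1$ and $j\ge0$ depending on $n$, put*
$$u=u_R,\qquad a=a_j(R),\qquad\tau=R+2j,\qquad\mu=a^2u.$$
*Assume $D\ge\ln^3n$, $(j+1)u\to0$, and one of the following:*

*(A) $j\ge1$, $4\le a\le8$, and $\kappa=C_1/\sqrt L$ for a large absolute constant $C_1$;*

*(B) $j=0$, $aD\to\infty$, and $\kappa>0$ is any sufficiently small constant.*

*Then **whp** $\|x_\tau-a\mathbf 1_{\Gamma_R}\|\le2\kappa\sqrt\mu$, and*
$$|m_\tau-u\rho^Ra_0(R)\Lambda^{2j}|\le CM\kappa\mu,\qquad|g_\tau-u\,\psi(c_j(R))|\le CM\kappa\mu.$$
*In case (A), **whp** no round $t\le\tau$ outputs $\sigma$.*

The second says that both the planted and the constant labeling attract the iteration.

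**Lemma 3.2.** *Consider any of the three rules, with $D\ge c\ln n$. Let $\omega\in\{\mathbf 1,\sigma\}$ and $H\to\infty$. The following holds **whp**. If $\omega_vb_t(v)\ge H$ for almost all $v$, then every later output agrees with $\omega$ on almost all vertices. After $(1+o(1))\ln n/\ln D+1$ further rounds, every output equals $\omega$.*

### 3.1 Echoes

**Lemma 3.3.** *For $D\ge1$ and $i\ge0$, the following hold.*

*(i) $a_i(k)$ is nonincreasing in $k$, and $a_i(k)\le2M\rho^{k-R}a_i(R)$ for $k\le R$. Also $a_0(k)\ge\rho^{k+1}$.*

*(ii) $a_i(k)\ge\min(10,\,LD\,a_{i-1}(k))$.*

*(iii) $a_i(k)\le M\binom{k+2i}iD^i\rho^k$.*

*(iv) Multiplying $D$ by $\theta\ge1$ multiplies $a_i(k)$ by a factor in $[1,\theta^i]$.*

*Proof.* All inductions are on $i$ and then on $k$. Monotonicity starts from $a_i(1)\le M$. By (3), $\tanh a_i(k+1)\ge\rho\tanh a_i(k)$. Since $x\le2M\tanh x$ on $[0,M]$, this gives (i). Part (iii) follows from $f(x)\le\rho x$ and Pascal's rule, and (iv) from concavity.

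Part (ii) holds at $k=0$. For $k\ge1$, let $z$ be its right side. Induction and monotonicity give $a_i(k-1)\ge z$. Also
$$Da_{i-1}(k+1)\ge Df\big(z/(LD)\big)\ge z/(2L).$$
Hence $a_i(k)\ge f(z+z/(2L))\ge z$, by (4). □

If $a=a_j(R)\le8$ or $j=0$, parts (i) and (ii) give
$$a_i(R)\le a(LD)^{i-j}\quad(0\le i\le j),\qquad\qquad(LD)^j\rho^{R+1}\le a.\tag{5}$$
For $j\ge1$ it follows that $j\ln D\le R\ell$.

### 3.2 Spectral arguments

We prove Lemma 3.1. Let $\mathcal T$ be the breadth-first tree of depth $R$ rooted at vertex 1, and let $A_{\mathcal T}$ be its adjacency matrix. By Lemma 3.4, its vertices of depth less than $R$ have $(1\pm\delta)D$ children, where $\delta=C(\sqrt{\ln n/D}+u)$. So $\|A_{\mathcal T}\|\le C\sqrt D$.

We have $j\le R\le\ln N/\ln D$ and $h=uD^{1-R}$. Hence $(j+1)\delta$, $\tau h$, and $\tau/\sqrt D$ tend to $0$. In particular,
$$(\gamma\lambda)^s=(1+o(1))\Lambda^s\qquad(0\le s\le\tau).\tag{6}$$

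We compare the execution with one that lives on $\mathcal T$. Given a round $t$ and a depth $k$, write
$$s=\tau-t,\qquad k'=R-k,\qquad i=\lfloor(t-k)/2\rfloor.$$
Then $k'+2(j-i)-1\le s\le k'+2(j-i)$. Put $\alpha_t(k)=a_i(k)$ if $t\ge k$, and $\alpha_t(k)=0$ otherwise. Starting from $\beta_0=0$, define
$$\beta_{t+1}=A_{\mathcal T}y_t+D\alpha_t(R+1)\mathbf 1_{\Gamma_R},$$
where $y_t=F(\beta_t)$ except that $y_t(1)=F(\infty)$.

Induction on $t$, using concavity and (3), gives
$$(1-\delta)^i\alpha_t(k)\le y_t\le(1+\delta)^i(1-h)^{-t-1}\alpha_t(k)\quad\text{on }\Gamma_k.$$
Thus, for $t\le\tau$, $1\le k\le R$, and $0\le i\le j+1$,
$$y_t=(1+o(1))a_i(k),\qquad\beta_t=(1+o(1))c_i(k)\qquad\text{entrywise on }\Gamma_k.\tag{7}$$
Everywhere $0\le y_t\le2M$ and $0\le\beta_t\le CMD$.

Put $w_{ik}=a(LD)^{i-j}\rho^{k-R}$. For $i\le j$, Lemma 3.3(i) and (5) give
$$a_i(k)\le2Mw_{ik}\quad(k\le R+1),\qquad c_i(k)\le CMw_{ik}\quad(1\le k\le R).\tag{8}$$

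**Claim 1.** *Let $Y_{tk}$ be the maximum of $y_t$ on $\Gamma_k$. Put $\zeta_i=L^{i-j}$ for $i\le j$, and $\zeta_i=D^{j-i}/a$ for $i>j$. Then, for $t\le\tau$,*
$$Y_{tk}\sqrt{u_k}\le CM\zeta_i2^sD^{-s/2}\sqrt\mu,\qquad\|y_t\|\le CM2^sD^{-s/2}\sqrt\mu.$$
*Moreover, $y_\tau=a\mathbf 1_{\Gamma_R}+o(\sqrt\mu)$.*

*Proof.* We have $\sqrt{u_k}\le\sqrt u\,D^{j-i-s/2}$. For $i\le j$, use (8) and $k'\le s+1$. For $i>j$, use $Y_{tk}\le2M$. Summing over $k$ gives the second bound, since $\sum_{i>j}\zeta_i=o(1)$.

At $t=\tau$, depth $R$ is described by (7). Depth $R-1$ contributes $O(\sqrt{\mu/D})$ by (8), and all other depths have $i>j$. □

Next we compute the total effect of the nonlinearity on the signal.

**Claim 2.** *We have*
$$\sum_{t=0}^\tau\Lambda^{\tau-t}\big(\|\nu(\beta_t)\|_1+1/N\big)=O(\mu),\tag{9}$$
$$\frac{M\Lambda^\tau}N+\sum_{t=1}^\tau\Lambda^{\tau-t}\langle\phi,\chi(\beta_t)\rangle=u\rho^Ra_0(R)\Lambda^{2j}+o(\mu).\tag{10}$$

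*Proof.* By (5), $\Lambda^\tau/N=u\rho^{2R}\Lambda^{2j}=O(\mu)$. Since $\beta_0(1)=\beta_1(1)=0$, the root contributes $O(\Lambda^{\tau-2}D/N)=o(\mu)$.

Depth $k\ge1$ in round $k+2i$ has weight
$$\Lambda^{\tau-k-2i}u_k=u\rho^{2k'}\Lambda^{2(j-i)}.$$
Round $k+2i+1$ obeys the same bounds with a weight smaller by the factor $\Lambda$. There are three ranges of $i$.

- For $i\ge j+2$, use $\beta_t=O(D)$. The total is $O(u/D^3)=o(\mu)$.
- For $i=j+1$, use $c_i(k)\le M+Da_j(k+1)=O(Da\rho^{-k'})$. The total is $O(ua/D)=o(\mu)$.
- For $i\le j$, (8) bounds the term by
$$O\big(\mu L^{2(i-j)}\min(w_{ik},1/w_{ik})\big).\tag{11}$$
As $w_{ik}$ is geometric in $k$, these terms sum to $O(\mu)$.

This proves (9).

Lemma 3.4 gives $\langle\phi,\mathbf 1_{\Gamma_k}\rangle=u_k(\rho^k+o(1))$. So by (4), (7), and the estimates above, the left side of (10) equals
$$\frac{M\Lambda^\tau}N+\sum_{i=0}^j\sum_{k=1}^R\Lambda^{\tau-k-2i}u_k\rho^k\chi(c_i(k))+o(\mu).$$
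By (5), $\rho^k/w_{ik}=O((LD)^{-i})$. Hence, by (11), the terms with $i\ge1$ total $O(\mu R/D)=o(\mu)$.

For $i=0$ we have $\chi(c_0(k))=a_0(k)-\rho a_0(k-1)+O(h\nu(c_0(k)))$, by (15) of the Appendix. Up to $o(\mu)$, what remains is the telescoping sum
$$\frac{\Lambda^\tau}N\Big(M+\sum_{k=1}^R\rho^{-k}\big(a_0(k)-\rho a_0(k-1)\big)\Big)=\frac{\Lambda^\tau}N\rho^{-R}a_0(R).$$
This is the main term of (10). □

**Claim 3.** *Put $E_s=\kappa^{s+1}D^{-s/2}\sqrt\mu$. Then $\|b_t-\beta_t\|\le E_{\tau-t}$ for $0\le t\le\tau$.*

*Proof.* The bound holds at $t=0$. Suppose it holds through round $t$. Then $\|x_t-y_t\|\le E_s$.

By (4), changing an argument $\beta\ge0$ by $e$ changes $\chi$ and $\psi$ by at most $2F(\beta)|e|+e^2$. So by Claim 1, both $\|\chi(b_t)-\chi(\beta_t)\|_1$ and $\|\psi(b_t)-\psi(\beta_t)\|_1$ are at most
$$G_t=CM\kappa\mu\,(2\kappa/D)^s.$$
Therefore, using (2) for the second identity,
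$$g_t=\langle\mathbf 1,\psi(\beta_t)\rangle\pm G_t+O(1/N),\tag{12}$$
$$m_t=\gamma\lambda m_{t-1}+\gamma D\langle\phi,\mathbf 1\rangle g_{t-1}+\langle\phi,\chi(\beta_t)\rangle\pm2G_t+O(1/N)\qquad(t\ge1).\tag{13}$$
The same identities hold in earlier rounds, and $m_0=(1+o(1))M/N$. Unrolling them with (6) and (9) gives $|m_t|+|g_t|=O(\mu\Lambda^{-s})$, with a constant independent of $t$.

Now let $s\ge1$. We bound the terms of
$$b_{t+1}-\beta_{t+1}=U_0(x_t-y_t)+(\lambda m_t\phi+Dg_t\mathbf 1)+(U_0-A_{\mathcal T})y_t-D\alpha_t(R+1)\mathbf 1_{\Gamma_R}$$
relative to $E_{s-1}$.

*Old error.* The first term has norm at most $C\sqrt DE_s=C\kappa E_{s-1}$.

*Signal and drift.* The second has norm $O(D\mu\Lambda^{-s})$. Its ratio to $E_{s-1}$ is $O(\sqrt\mu\,(2/\kappa)^sD^{(1-s)/2})=o(1)$.

*Depths $k<R$.* Write
$$U_0-A_{\mathcal T}=(A-A_{\mathcal T})-hJ-\lambda\phi\phi^{\mathrm t}/N.$$
The matrix $A-A_{\mathcal T}$ is nonnegative. So by Lemma 3.4(iv) and (v), the part of $y_t$ on $\Gamma_k$ contributes at most $Cu^{-1/4}2^{k'}u_{k+1}Y_{tk}$. By Claim 1, its ratio to $E_{s-1}$ is at most
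$$CMu^{1/4}\,2^{k'}D^{(1-k')/2}\,\zeta_i(2/\kappa)^s.$$
We have $\zeta_i(2/\kappa)^s\le(2/\kappa)^{k'}$. For $i\ge j$, this is because $s\le k'$. For $0\le i<j$, it follows from $s\le k'+2(j-i)$ and $\kappa^2L\ge4$. The sum over $k'\ge1$ is therefore $O(u^{1/4})=o(1)$.

*Depth $R$.* In case (B), the remaining terms vanish. In case (A), (5) gives
$$\alpha_t(R)\le a(LD)^{-s/2},\qquad\alpha_t(R+1)\le a(LD)^{-(s+1)/2}.$$
Since $\|U_0-A_{\mathcal T}\|\le C\sqrt D$, these terms contribute at most
$$CL^{-s/2}D^{(1-s)/2}\sqrt\mu\le(C/C_1)E_{s-1}.$$

Choose $C_1$ large, and then $c$ large so that $\kappa$ is small. The total is then at most $E_{s-1}$. □

We can now finish the proof of Lemma 3.1. The bound on $x_\tau$ follows from Claims 1 and 3. For $m_\tau$, unroll (13) and use Claim 2, together with $\langle\phi,\mathbf 1\rangle=o(1)$ and $\sum_t\Lambda^{\tau-t}G_t\le CM\kappa\mu$.

For $g_\tau$, use (12). Depth $R$ gives $u\psi(c_j(R))+o(\mu)$, since $c_j(R)=O(a)$. The other depths give $o(\mu)$, by $|\psi|=O(F^2)$ and Claim 1.

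Finally, suppose in case (A) that some round $1\le t\le\tau$ outputs $\sigma$. Let $k=\max(R-s,1)$. On $\Gamma_k$ we have $y_t\ge(1-o(1))a$, while $x_t\le0$ at the vertices labeled $-1$. Since $u_k\ge uD^{-s}$,
$$\|x_t-y_t\|^2\ge(1-o(1))\,\frac{1-\rho^k}2\,D^{-s}\mu.$$
As $k\ge1$ and $k+s\ge R\to\infty$, this exceeds $E_s^2$, contradicting Claim 3. □

### 3.3 Counting arguments

We prove Lemma 3.2 by the shrinking argument of [2, 11]. We may assume $H\le\sqrt D$. Put $K=F(\infty)$. For all three rules, $Nf_-(\infty)\le KD/10$.

Let $X_t=\{v:\omega_vb_t(v)<H\}$. Lemma 3.4(i) gives $\omega_v(A\omega)_v\ge0.9D$ for every $v$. Outside $X_t$, the entries of $x_t$ are $K\omega_v+o(1)$. Hence
$$\omega_vb_{t+1}(v)\ge K\big(0.8D-o(D)-2|N_v\cap X_t|\big).$$
So every $v\in X_{t+1}$ has at least $D/4$ neighbors in $X_t$. Since $p|X_t|=o(D)$, such a vertex has $(W\mathbf 1_{X_t})_v\ge D/5$. Thus
$$|X_{t+1}|\le25\|W\|^2|X_t|/D^2\le C|X_t|/D,$$
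and the lemma follows by iteration. □

### 3.4 The last rounds

**Proof of Theorem 2.1.** We first choose $R$. Put $D_R=N^{1/(R+1/2)}$ and $R_*=\sqrt{j\ln N/\ell}$. Let $R$ be the least positive integer such that $a_j(R)<8$ at degree $D_R$.

By (5), any such $R$ satisfies $j\ln D_R\le R\ell$, so $R\ge(1-o(1))R_*$. Conversely, $j=o(R_*)$. So for every fixed $\epsilon>0$, Lemma 3.3(iii) shows that this height tends to $0$ at $R=\lceil(1+\epsilon)R_*\rceil$. Hence $R$ exists and $R\sim R_*$.

The inequality $j\ln D_R\le R\ell$ also gives
$$(D_R/D_{R-1})^j\ge\rho^2,\qquad(D_{R+1}/D_R)^j\ge\rho.$$
By minimality and Lemma 3.3(iv), $a_j(R-1)\ge8\rho^2\ge7$ at degree $D_R$. So $a_j(R)\ge f(7)\ge6$ at that degree, and $4\le a_j(R)\le8$ throughout $I_j$. On $I_j$ we also have
$$D^{-0.9}\le u\le D^{-0.5},\qquad\ln D\sim\sqrt{\ell\ln n/j}\ge4\ln\ln n.$$
Thus case (A) of Lemma 3.1 applies.

Now $\mu\le64u$, and $\psi(c_j(R))\ge a-1\ge3$. Together with (5), the lemma gives, for $c$ large,
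$$g_\tau\ge2u,\qquad|m_\tau|\le(L^{-2}+CM\kappa)\mu\le u/4.$$
The last two terms of (2) therefore add up to at least $Du$ at every vertex. The first has norm $O(\sqrt{Du})$. Since $Du\to\infty$, almost all entries of $b_{\tau+1}$ exceed $Du/2$. Lemma 3.2 with $\omega=\mathbf 1$ completes the proof of collapse.

For $j=1$, (5) gives $D\rho^R\le1$. Iterating $a_1(k)\le\rho a_1(k-1)+MD\rho^k$ for $k_0$ steps gives
$$4\le M\rho^{k_0}+k_0MD\rho^R.$$
A large constant $k_0$ shows that $D\rho^R=\Theta(1)$. As $R=\ln N/\ln D+O(1)$, this means $\ln D=\ln D^*+O(1)$. □

For the other two theorems, it suffices to prove the assertion along a subsequence of any given subsequence. We may thus assume that there is $R\ge1$ with
$$u=u_R\to0,\qquad Du\to\xi\in(0,\infty].$$
Indeed, take the largest $k$ with $u_k\le1$, and pass to a subsequence on which $u_k$ converges. Put $R=k$ if the limit is $0$, and $R=k-1$ otherwise. We have $R\ge1$ because $u_1=h\to0$.

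Put $V'=V\setminus B_R$. Exploring $B_R$ reveals no pair inside $V'\cup\Gamma_R$. Given the exploration, the numbers $(A\mathbf 1_{\Gamma_R})_v$ for $v\in V'$ are therefore independent, with means $Du(1+\sigma_v\rho^{R+1}+o(1))$. They are concentrated if $\xi=\infty$, and asymptotically Poisson otherwise.

**Proof of Theorem 2.2.** Here $a=a_0(R)=\Theta(\rho^R)$. Since $R\le\ln N/\ln D$, we have $\ln(D\rho^R)\ge\ln(D/D^*)-o(1)\to\infty$. So case (B) of Lemma 3.1 applies with arbitrarily small $\kappa$, and gives
$$x_R=a\mathbf 1_{\Gamma_R}+o(\sqrt\mu),\qquad m_R=ua\rho^R+o(\mu),\qquad g_R=u\psi(c_0(R))+o(\mu).$$

*Case 1: $R\to\infty$.* This always holds when $D=n^{o(1)}$. Then $a\to0$. Put
$$\mu_s=\Lambda^s\mu,\qquad z_0=a\mathbf 1_{\Gamma_R},\qquad z_{s+1}=\rho\,\mathbf 1_{V'}\cdot Wz_s\quad(s=0,1),$$
where the product is entrywise. Note that $\|z_s\|=O(\sqrt{\mu_s})$.

We may assume that $\rho^R/a\to\theta\in(0,\infty)$, and that each $\mu_s$ has a limit in $[0,\infty]$. We have $\mu_0\to0$ and $\mu_3=\rho^6(aD)^2Du\to\infty$. The following holds for $s=0$:
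$$x_{R+s}=z_s+o(\sqrt{\mu_s}),\qquad m_{R+s}=(\theta+o(1))\mu_s,\qquad g_{R+s}=o(\mu_s).\tag{$*_s$}$$

**Claim 4.** *Let $s\le1$ and $\mu_s\to0$. Then the following hold **whp**.*

*(i) Given $z_s$, each $z_{s+1}(v)$ with $v\in V'$ is a sum of independent centered terms. Their variances add up to $(1+o(1))\mu_{s+1}$, and their fourth moments to $o(\mu_{s+1})$.*

*(ii) If $\mu_{s+1}\to0$, then $\|z_{s+1}^4\|_1=o(\mu_{s+1})$.*

*(iii) $U_0z_s=Wz_s+o(\sqrt{\mu_{s+1}})$.*

*Proof.* The vector $z_1$ uses the pairs between $V'$ and $\Gamma_R$, and the next step uses the pairs inside $V'$. This gives independence. So (i) holds provided that $z_s^2$ has average $(1+o(1))\mu_s$ on each planted class and $\|z_s^4\|_1=o(\mu_s)$. Part (ii) follows from (i) by Markov's inequality.

For $s=0$, the two provisos hold because $\rho^R\to0$ and $a\to0$. For $s=1$, they follow from the case $s=0$ and Chebyshev's inequality, since the entries of $z_1$ are independent and $N\mu_1\to\infty$.

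For (iii), let $P$ be the orthogonal projection onto $\sigma^\perp$. Since $\|\phi-\sigma\|=O(D^{-1/2})$, we have $\|U_0-PWP\|=O(1)$. It remains to check that $\langle\sigma,z_s\rangle=o(\sqrt{\mu_s})$ and $\langle\sigma,Wz_s\rangle=o(\sqrt{\mu_{s+1}})$. The contributions of $B_R$ are this small by Cauchy–Schwarz. Those of $V'$ are centered, with variances $O(\mu_s/N)$ and $O(\mu_{s+1}/N)$. □

Suppose that $(*_s)$ holds and $\mu_s\to0$. Write $b=b_{R+s+1}$. By (2),
$$b=(\theta/\rho)\mu_{s+1}\sigma+U_0z_s+o(\mu_{s+1}+\sqrt{\mu_{s+1}}).$$
There are three possibilities.

(a) *$\mu_{s+1}\to\infty$.* The first term dominates, and Lemma 3.2 applies with $\omega=\sigma$.

(b) *$\mu_{s+1}\to0$.* Then $s\le1$. The set $X=B_{R+s-1}$ has density $O(\mu_{s+1}/(aD)^2)=o(\mu_{s+1})$. Outside $X$, Claim 4(iii) gives
$$b=z_{s+1}/\rho+o(\sqrt{\mu_{s+1}}).$$
For $s=0$, this also uses $\mathrm E\|\mathbf 1_{\Gamma_R}\cdot Wz_0\|^2=O(u\mu_1)$.

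On $X$ we use $\nu(x)\le|x|$. Outside $X$ we use $\nu(x+y)\le8(|x|^3+y^2)$. With Cauchy–Schwarz and Claim 4(ii), this gives
$$\|\nu(b)\|_1\le\|b\|\sqrt{|X|/N}+C\|z_{s+1}\|\,\|z_{s+1}^4\|_1^{1/2}+o(\mu_{s+1})=o(\mu_{s+1}).$$
Together with (2), this gives the assertions of $(*_{s+1})$ on signal and drift. The assertion on $x_{R+s+1}$ follows from Claim 4(ii), because $F$ is bounded and $|\chi(x)|\le x^2$. We continue with $s+1$.

(c) *$\mu_{s+1}\to\mu'\in(0,\infty)$.* Again $s\le1$. Lyapunov's theorem applies by Claim 4(i). Two entries of $z_{s+1}$ share at most one edge variable, and its contribution is negligible. So the empirical law of $b$ on the class $\pm1$ converges in probability to a Gaussian with mean $\pm\theta\mu'/\rho$ and variance $\mu'/\rho^2$.

Since $\psi$ is odd, the drift tends to $0$. Since $f$ is odd, nondecreasing, and nonconstant, the signal tends to a positive constant. By (2), the next belief vector is a positive constant multiple of $D\sigma$, up to $o(D)$. Lemma 3.2 applies.

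Since $\mu_3\to\infty$, we reach (a) or (c) with $s\le2$.

*Case 2: $R$ is constant.* The error $e=x_R-a\mathbf 1_{\Gamma_R}$ satisfies $\|e\|=o(\sqrt u)$ and $\langle\phi,e\rangle=o(u)$. Hence $Ue=o(Du)$, and
$$b_{R+1}=aA\mathbf 1_{\Gamma_R}-\big(a-\psi(c_0(R))\big)Du\,\mathbf 1+o(Du).\tag{14}$$
For the sigmoid rule, put $w=\rho^{R+1}$. Then $a=\operatorname{artanh}w$ and $a-\psi(c_0(R))\to w$. Define
$$\Phi_\pm(y)=(1\pm y)\operatorname{artanh}y-y.$$
For $y=\tanh x\ne0$, we have $\Phi_+(y)=(1+y)\big(x-(1-e^{-2x})/2\big)>0$, and $\Phi_-(y)=-\Phi_+(-y)<0$.

If $\xi=\infty$, then $b_{R+1}(v)=Du(\Phi_{\sigma_v}(w)+o(1))$ for almost all $v$, and Lemma 3.2 applies.

Otherwise, the empirical law of $(\sigma_v,b_{R+1}(v))$ converges to that of $(S,Z)$. Here $S$ is a uniform sign, $Z=aY-w\xi$, and $Y$ is Poisson with mean $\xi(1+Sw)$. The log-likelihood ratio of $S$ given $Y$ is $2Z$, so $\mathrm E[S\mid Z]=\tanh Z$. By (2), for almost all $v$,
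$$\frac{b_{R+2}(v)}D=\mathrm E\big[(1+\sigma_v\rho S)f(Z)-\rho\tanh Z\big]+o(1)=\mathrm E\,\Phi_{\sigma_v}(\rho\tanh Z)+o(1).$$
The limit is nonzero and has the sign of $\sigma_v$, so Lemma 3.2 applies again. □

**Remark 3.1.** *Theorem 2.2 needs an upper bound on $D$ for the linear rule. Choose $R$ with $\rho^R\in[1/3,1/2]$, and let $D=n^\alpha$ with $1/(R+1)<\alpha<1/R$. Then $a=M\rho^R$. By (3) and (14), almost all entries of $b_{R+1}$ exceed $(M/6-1-o(1))Du$. So the execution ends at the constant labeling.*

**Proof of Theorem 2.3.** Here $R\to\infty$, $q\to q_0=\rho/M<1/50$, and
$$F(x)=(1-h)[x]_1+h[x]_q,\qquad\psi(x)=(1-h)([x]_1-[x]_q).$$
The slope of $F$ at $0$ is $1$, so even the first wave does not decay.

Let $S_t$ be the set of endpoints of walks of length $t$ from vertex 1. Since $\Gamma_t\subseteq S_t\subseteq B_t$, it has density $(1+o(1))u_t$ for $t\le R$. Fix $\epsilon>0$. We claim that, for $1\le t\le R+1$,
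$$b_t=A\mathbf 1_{S_{t-1}}-qu_t\mathbf 1+e_t,\qquad\|e_t\|\le\epsilon u_t.$$
For $t=1$, we have $e_1=-h(1-q)A\mathbf 1_{\{1\}}=o(u_1)$.

Suppose the claim holds at $t\le R$. The vector $A\mathbf 1_{S_{t-1}}$ is at least $1$ on $S_t$ and vanishes elsewhere. Since $F$ is 1-Lipschitz,
$$x_t=\mathbf 1_{S_t}-qu_t\mathbf 1+z,\qquad|z|\le|e_t|+2u_t\mathbf 1_{S_t}.$$
Also $g_t=(1-q+o(1))u_t$. To see this, use the Lipschitz bound and Cauchy–Schwarz on $S_t$, and $|\psi(x)|\le x^2/q$ elsewhere.

Substitute into (2), using $\|U\mathbf 1\|=O(\sqrt D)$ and $\|U\|\le(\rho+o(1))D$. This gives
$$\|e_{t+1}\|\le(\rho\epsilon+o(1))u_{t+1}\le\epsilon u_{t+1},$$
which proves the claim.

As $\epsilon$ is arbitrary, almost all beliefs are negative in each round $t\le R$. If $\xi=\infty$, almost all entries of $b_{R+1}$ equal $(1-q+o(1))Du$. Lemma 3.2 with $\omega=\mathbf 1$ then finishes the proof.

If $\xi<\infty$, the empirical law of $b_{R+1}$ on either class converges to that of $Z=Y-q_0\xi$, where $Y$ is Poisson with mean $\xi$. So $\langle\sigma,x_{R+1}\rangle\to0$, and $g_{R+1}\to g=\mathrm E([Z]_1-[Z]_{q_0})$. We check that $g>0$.

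- If $\xi\le1$, the integrand is nonnegative, and positive when $Y\ge1$.
- If $1<\xi\le20$, then $g\ge1-e^{-1}-21q_0>0$.
- If $\xi>20$, then $\Pr\{Y<\xi/2\}\le4/\xi<1/5$, so $g\ge\frac35(1-q_0)$.

Thus $b_{R+2}=gD\mathbf 1+o(D)$, and Lemma 3.2 applies.

Every round other than $R+1$ mislabels a fraction $1/2+o(1)$ of the vertices. The same is true of round $R+1$, apart from the effect of a possible atom of $Z$ at $0$. Such an atom requires $\xi\ge50$, so its mass is at most $4/\xi\le0.08$. This gives the bounds of 40% and 60%. □

### 3.5 Bounds on the random graph

**Lemma 3.4.** *Let $D\ge c\ln n$ and $u=u_R\to0$. Then the following hold **whp**.*

*(i) $\|W\|\le C\sqrt D$. Every vertex has $pn\pm0.01D$ neighbors in its own class and $rn\pm0.01D$ in the other.*

*(ii) For $k\le R$, we have $|\Gamma_k|=(1+o(1))D^k$, and the average of $\sigma$ on $\Gamma_k$ is $\rho^k+o(1)$.*

*If $D\ge\ln^3n$, the following also hold **whp**.*

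*(iii) Every vertex of $\mathcal T$ of depth less than $R$ has $(1\pm\delta)D$ children, where $\delta=C(\sqrt{\ln n/D}+u)$.*

*(iv) For $k<R$, we have $\|(A-A_{\mathcal T})\mathbf 1_{\Gamma_k}\|\le u^{-1/4}2^{R-k}u_{k+1}$.*

*(v) $\lambda=\rho D+O(\sqrt D)$, $\|U_0\|\le C\sqrt D$, $\|\phi-\sigma\|=O(D^{-1/2})$, and $\|\phi-\sigma\|_\infty=o(1)$.*

*Proof.* By Theorem 5.2 of [6], a graph with independent edges of probability at most $d/N$, where $d\ge\ln N$, satisfies $\|A-\mathrm EA\|\le C\sqrt d$ **whp**. Loops change this norm by at most $1$. The rest of (i) is the Chernoff bound.

For (ii), let $n_k^\pm$ count the two labels in $\Gamma_k$. Given the earlier spheres, $n_{k+1}^\pm$ is binomial with mean $n(pn_k^\pm+rn_k^\mp)(1-O(u_{k+1}))$. By Chebyshev's inequality, it is within $D^{3(k+1)/4}$ of its mean, except with probability $O(D^{-(k+1)/2})$. Both these probabilities and the relative errors sum to $o(1)$.

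Build $\mathcal T$ by testing each processed vertex only against undiscovered vertices. While at most $2uN$ vertices are discovered, each number of children has mean $D(1-O(u))$. The Chernoff bound gives (iii).

Given this exploration, the untested pairs are independent. Every non-tree edge at $\Gamma_k$ ends in $B_{k+1}$. So the expected squared norm in (iv) is at most
$$2u_{k+1}\big(p|\Gamma_k|+p^2|\Gamma_k|^2\big)=O(u_{k+1}^2).$$
Markov's inequality and a union bound give (iv).

The first three bounds in (v) follow from (i) by the Weyl and Davis–Kahan inequalities. For the last, we use the leave-one-out method of [1]. Put $Q=\|\phi\|_\infty\ge1$, and let $|\cdot|_2$ be the unnormalized Euclidean norm. Let $W^{(v)}$ be $W$ with row and column $v$ set to zero, and let $\phi^{(v)}$ be the corresponding version of $\phi$. The equation
$$\lambda\phi=\rho D\langle\sigma,\phi\rangle\sigma+W\phi$$
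gives $|(W\phi)_v|\le CDQ$. So by Davis–Kahan,
$$|\phi-\phi^{(v)}|_2\le\frac CD\,|(W-W^{(v)})\phi|_2\le\frac CD\big(|(W\phi)_v|+\|W\|Q\big)\le CQ.$$
Row $v$ of $W$ is independent of $\phi^{(v)}$. Bernstein's inequality therefore gives, **whp** for all $v$,
$$|(W\phi^{(v)})_v|\le C\sqrt{D\ln n}\,\|\phi^{(v)}\|_\infty\le CQ\sqrt{D\ln n}.$$
Hence $|(W\phi)_v|\le CQ\sqrt{D\ln n}$. The eigenvector equation now gives $\|\phi-\sigma\|_\infty\le CQ\sqrt{\ln n/D}$. This forces $Q\le2$ and proves (v). □

## 4 Concluding Remarks

The modifications made in [11] are essential to its theorem. For a large fixed ratio $p/r$, a guarantee covering all degrees above some bound extends to the sigmoid rule down to order $D^*$, and no further. For the printed rule, it fails throughout $c\ln n\le D\le n^{o(1)}$.

Several questions remain. We have not determined the behavior of the sigmoid and linear rules between the intervals $I_j$, or at degree $\Theta(\ln n)$. Our constant $c$ is very large, so the theorems do not predict the outcome of small experiments. They also do not apply to Pearl's rule, whose exclusion removes the echoes on a tree. Finally, merging the two thresholds makes the drift vanish. Our argument does not decide whether that version works at logarithmic degree when thresholding is applied from the first round.

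## Appendix: The Message Functions

The appendix of [11] uses the functions $\ln\frac{c_\pm e^x+1}{e^x+c_\pm}$, where $c_+=p/r$ and $c_-=(1-p)/(1-r)$. These equal $\pm2\operatorname{artanh}(\rho_\pm\tanh(x/2))$. Halving all beliefs gives the sigmoid rule, and it turns their thresholded approximations into the linear rule.

Figure 1 of [11] uses the slopes $1-h$ and $h$, with thresholds satisfying $\theta_-/\theta_+=q$. Dividing all beliefs by $\theta_+$ gives the printed rule.

We now verify (3) and (4). For the sigmoid rule, with $y=\tanh x$,
$$f_\pm'(x)=\rho_\pm\frac{1-y^2}{1-\rho_\pm^2y^2}.$$
For the linear rule, $f_\pm'=\rho_\pm$ up to a threshold that is at least $1$, and $f'_\pm=0$ beyond it. In both cases $f_\pm$ is nondecreasing and concave on $[0,\infty)$, and
$$0\le\rho_\pm-f_\pm'(x)\le\rho_\pm\min(x^2,1).\tag{15}$$
Since $\rho_++\rho_-=\gamma\le1$ and $\psi=\rho(f_+/\rho_+-f_-/\rho_-)$, the derivative bounds in (4) follow.

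The function $\operatorname{artanh}(y)/y$ is increasing on $(0,1)$. So $\psi\ge0$ on $[0,\infty)$, which is equivalent to $F\le f/(1-h)$. Also $f-\psi=\rho f_-/\rho_-\le\rho+o(1)$. For the sigmoid rule, this difference tends uniformly to $\rho\tanh x$.

Finally, by concavity, the linear $f$ is at least the sigmoid $f$ on $[0,\infty)$. The latter satisfies $\tanh f(x)=\rho\tanh x$ and
$$x-f(x)=\operatorname{artanh}y-\operatorname{artanh}(\rho y)\le(1-\rho)\,x\cosh^2x.$$
This gives the remaining inequalities.
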